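# A Short Proof that Multiclass Classifiers Break Log-linear Guardedness

Claude

*Autonomous unpublished manuscript*

## Abstract

Erasing a concept linearly from a representation does not always keep it out of downstream predictions. Ravfogel, Goldberg and Cotterell (2023) proved that if a binary concept is constant on the regions cut out by finitely many hyperplanes, then the prediction of a multiclass log-linear classifier can reveal it, however well the representation is guarded. We derive this theorem from the equality case of the triangle inequality. The proof compares every logit with one common upper bound, and needs no pairwise comparison of classes, case analysis or softmax limit. It uses the original weights, which we show are essentially forced in the worst case. We also give short proofs of both of their guarantees for binary classifiers, and obtain the second as a special case of the first.

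## 1 Introduction

Neural representations of text encode attributes, such as gender, that a downstream system is often meant to ignore. **Linear concept erasure** edits the representations so that a log-linear model can no longer predict such an attribute (Bolukbasi et al., 2016; Ravfogel et al., 2020; Belrose et al., 2023). One would then like the predictions of any log-linear classifier built on the edited representations to be uninformative about the attribute as well.

Ravfogel, Goldberg and Cotterell (2023), henceforth RGC, study this question through the notion of **log-linear guardedness**. For a discretized family of adversaries, they show that binary predictions inherit guardedness. Their main theorem (RGC, Theorem 3.4) shows that multiclass predictions can leak the whole attribute. Its proof forms the ratio of softmax probabilities for each pair of classes, signs the terms of the exponent in three cases, argues that one term is strictly positive, and sends a scale parameter to infinity.

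In this paper, we replace those steps with one observation: for real numbers $a_i$ and signs $s_i$,

$$\sum_i s_i a_i \le \sum_i |a_i|,$$

with equality exactly when every $s_i a_i$ is nonnegative. The left side will be a logit, and the condition for equality will be membership in a region (§3.3). The original statement leaves three conventions implicit. We make them explicit and show that it fails without any one of them (§3.4). For completeness, we also reprove the other two results in the body of RGC's paper (§3.2, §4). No result of RGC is used in any of our proofs.

## 2 Information-Theoretic Guardedness

This section recalls the setting of RGC.

### 2.1 Preliminaries

Let $\mathbf X$ be a random representation in $\mathbb R^D$, and let $Z\in\{\bot,\top\}$ be a protected attribute. We call $Z$ **balanced** if its two values are equally likely. Given a guarding function $h:\mathbb R^D\to\mathbb R^D$, we write $\mathbf U=h(\mathbf X)$.

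A **$K$-class log-linear classifier** $t$ has one affine function, or **logit**, for each of its $K$ classes. It predicts a class with the largest logit, resolving ties by a fixed ordering of the classes. Its decision regions are therefore convex. The downstream prediction is $\widehat Y=t(\mathbf U)$. For two classes we write $\widehat Y=\mathbf 1[g(\mathbf U)>0]$ with $g$ affine.

### 2.2 $\mathcal V$-Information

Logarithms are in base two. For a family $\mathcal F$ of predictors of $Z$ and an input $W$, Xu et al. (2020) define

$$\mathrm H_{\mathcal F}(Z\mid W)=\inf_{q\in\mathcal F}\mathbb E\,[-\log q(Z\mid W)],$$

$$\mathrm I_{\mathcal F}(W\to Z)=\mathrm H_{\mathcal F}(Z)-\mathrm H_{\mathcal F}(Z\mid W),$$

where $\mathrm H_{\mathcal F}(Z)$ is the same infimum over the predictors that ignore their input.

The **log-linear family** $\mathcal V$ consists of the predictors $q(\top\mid w)=\sigma(g(w))$, where $g$ is affine and $\sigma(a)=1/(1+e^{-a})$. A class label is passed to such a predictor as a one-hot vector; §3.4 covers the integer encoding too. By Gibbs' inequality, the Shannon entropy $\mathrm H$ satisfies

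$$\mathrm H_{\mathcal V}(Z)=\mathrm H(Z),\qquad \mathrm H_{\mathcal V}(Z\mid W)\ge \mathrm H(Z\mid W)\ge0. \tag{1}$$

### 2.3 Guardedness

**Definition 2.1 (Guardedness).** The function $h$ **$\varepsilon$-guards** $\mathbf X$ against $Z$ over $\mathcal F$ when $\mathrm I_{\mathcal F}(\mathbf U\to Z)<\varepsilon$.

Our examples are guarded for a reason identified by Belrose et al. (2023):

$$\mathbb E[\mathbf U\mid Z]=\mathbf 0\quad\Longrightarrow\quad \mathrm I_{\mathcal V}(\mathbf U\to Z)=0. \tag{2}$$

Indeed, the log loss is convex in the logit. By Jensen's inequality, applied conditionally on $Z$, the constant logit $g(\mathbf 0)$ does at least as well as $g(\mathbf U)$.

## 3 Theoretical Analysis

### 3.1 Problem Formulation

We ask whether a bound on the information in $\mathbf U$ passes to $\widehat Y$. We treat binary classifiers first and then prove the main theorem. The two arguments are independent.

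### 3.2 A Binary Downstream Classifier

A **linear rule** $r$ outputs $\top$ where some affine score is positive and $\bot$ where it is negative, with a fixed convention at zero. RGC's discretized family can be written as follows.

**Definition 3.1 (Discretized Models).** For $\delta\in(0,1)$, the family $\mathcal V^\delta$ contains one predictor for each linear rule $r$. On input $w$, it gives probability $1-\delta$ to $r(w)$ and probability $\delta$ to the other label.

**Theorem 3.2 (RGC, Theorem 3.2).** *If $\widehat Y=\mathbf 1[g(\mathbf U)>0]$ with $g$ affine, then*

$$\mathrm I_{\mathcal V^\delta}(\widehat Y\to Z)\le \mathrm I_{\mathcal V^\delta}(\mathbf U\to Z).$$

*In particular, if the right side is below $\varepsilon$, so is the left.*

*Proof.* A constant rule on $\widehat Y$ is also a rule on $\mathbf U$. Given a nonconstant rule on $\widehat Y$, take the rules on $\mathbf U$ with scores $\pm(g-1/k)$, choosing the plus sign if the given rule maps $1$ to $\top$. At every point, they agree with the given rule for all large $k$. The loss takes only the values $-\log\delta$ and $-\log(1-\delta)$, so the expected losses converge by bounded convergence. Hence $\mathrm H_{\mathcal V^\delta}(Z\mid\mathbf U)\le\mathrm H_{\mathcal V^\delta}(Z\mid\widehat Y)$. ∎

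Simulating the adversary directly on $\mathbf U$ is RGC's idea. The shift by $1/k$ removes the assumption in their composition lemma that $g$ never vanishes.

### 3.3 A Multiclass Downstream Classifier

We begin with RGC's example, in which $Z$ depends only on the quadrant of a point in the plane. Each of the four logits $\pm x_1\pm x_2$ is at most $|x_1|+|x_2|$, and it reaches this bound exactly on its own closed quadrant. The winning class therefore names a quadrant containing the point. The general case works in the same way.

**Definition 3.3 ($K$-Voronoi).** Given $\boldsymbol\theta_1,\dots,\boldsymbol\theta_n\in\mathbb R^D$, each sign vector $s\in\{-1,1\}^n$ defines a region

$$R_s=\{\boldsymbol x: s_i\,\boldsymbol\theta_i^\top\boldsymbol x\ge0\text{ for all }i\}.$$

The pair $(\mathbf U,Z)$ is **$K$-Voronoi** if, for some such vectors, there are a set $S$ of $K$ sign vectors and labels $(z_s)_{s\in S}$ with the following property. Almost surely, $\mathbf U\in R_s$ for some $s\in S$, and $Z=z_s$ for every such $s$.

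RGC's proof assumes that the hyperplanes have probability zero. In that case it makes no difference whether regions are open or closed, so Definition 3.3 includes their setting.

**Theorem 3.4 (RGC, Theorem 3.4).** *If $(\mathbf U,Z)$ is $K$-Voronoi, then some $K$-class log-linear classifier satisfies*

$$\mathrm I_{\mathcal V}(\widehat Y\to Z)=\mathrm H(Z).$$

*In particular, for balanced $Z$ it satisfies $\mathrm I_{\mathcal V}(\widehat Y\to Z)>1-\eta$ for every $\eta>0$, even if $h$ $\varepsilon$-guards $\mathbf X$ over $\mathcal V$.*

*Proof.* Take $S$ as the set of classes, and give class $s$ the linear logit on the left of

$$\sum_{i=1}^n s_i\,\boldsymbol\theta_i^\top\boldsymbol x\;\le\;\sum_{i=1}^n\bigl|\boldsymbol\theta_i^\top\boldsymbol x\bigr|. \tag{3}$$

Equality holds exactly when $\boldsymbol x\in R_s$, and the right side is the same for all classes. Almost surely some class attains equality at $\mathbf U$, so the class with the largest logit does too. Thus $\mathbf U\in R_{\widehat Y}$ and $Z=z_{\widehat Y}$ almost surely.

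Now take the predictor in $\mathcal V$ with zero bias whose weight on class $s$ is $c$ if $z_s=\top$ and $-c$ otherwise. It gives the true label probability $\sigma(c)$, so $\mathrm H_{\mathcal V}(Z\mid\widehat Y)\le\inf_{c>0}\,[-\log\sigma(c)]=0$. The claim follows from (1). ∎

### 3.4 Discussion

**What is simpler.** The weight vectors $\sum_i s_i\boldsymbol\theta_i$ are RGC's, with their scale parameter set to one. Their proof shows that the correct class strictly beats each competitor. That requires the difference of two weight vectors, three cases for each of its terms, a hyperplane separating the two regions, and the assumption that the data avoid the hyperplanes. Ours shows only that whichever class wins has a region containing the input. This follows from the single bound (3), and ties do no harm. Softmax probabilities and their limit never enter, because $\widehat Y$ depends only on the order of the logits.

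**The statement has full strength.** Theorem 3.4 spells out three conventions. The printed statement is false without any one of them.

- *The Voronoi condition concerns the input of the classifier.* RGC state it for $\mathbf X$, and their proof applies the classifier to the variable that satisfies it. If the condition held only before guarding, $h\equiv\mathbf 0$ would be a counterexample. A classifier that reads $\mathbf X$ itself is covered by taking $\mathbf U=\mathbf X$.
- *One bit requires balance.* By (1), the leakage is at most $\mathrm H(Z)$. Theorem 3.4 attains this maximum whether or not $Z$ is balanced.
- *$K$ counts regions.* RGC use $K$ for the number of hyperplanes in their definition, and for the number of occupied regions at the start of their proof. The first reading fails on the classical XOR example (Minsky and Papert, 1969). Let $\mathbf U$ be uniform on $\{-1,1\}^2$, and let $Z$ record the sign of $U_1U_2$. Two hyperplanes determine $Z$, which is balanced and, by (2), perfectly guarded. No binary classifier determines $Z$, since both of its convex decision regions would contain the origin. Four points have only finitely many labelings, so by (1) the leakage is bounded away from one bit.

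**Other conventions.** Suppose the adversary reads $\widehat Y$ as an integer $y\in\{1,\dots,K\}$. Number the $m$ classes labeled $\bot$ first and use the logit $c(2y-2m-1)$. The true label again receives probability at least $\sigma(c)$.

Suppose instead that the regions are half-open, with $\boldsymbol\theta_i^\top\boldsymbol x=0$ counted as the sign $-1$. Among the classes attaining equality in (3), the region of $\boldsymbol x$ is then the unique one with the fewest positive signs. It suffices to resolve ties in that order.

**The proof does not depend on hyperplanes.** Take any $n$ log-linear classifiers, the $i$th having logits $f^i_y$. For a tuple $s$ of their classes, replace (3) by

$$\sum_i f^i_{s_i}(\boldsymbol x)\le\sum_i\max_y f^i_y(\boldsymbol x).$$

Let $R_s$ be the set where equality holds, that is, where each $s_i$ has a largest logit in its own classifier. The proof of Theorem 3.4 now applies word for word. This covers hyperplanes that miss the origin. It also covers nearest-site Voronoi cells, with $n=1$ and logits $2\boldsymbol c_y^\top\boldsymbol x-\|\boldsymbol c_y\|^2$ for sites $\boldsymbol c_y$.

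**The weights are forced.** One might hope to simplify the classifier as well as its analysis. For exact recovery, there is in general no other choice.

**Proposition 3.5.** *Let $n\ge2$, let $\mathbf U$ be a standard Gaussian in $\mathbb R^n$, and let $Z$ record the sign of $U_1\cdots U_n$. Then $(\mathbf U,Z)$ is $2^n$-Voronoi, $Z$ is balanced, and $\mathrm I_{\mathcal V}(\mathbf U\to Z)=0$. Any log-linear classifier with $\mathrm I_{\mathcal V}(\widehat Y\to Z)=1$ has at least $2^n$ classes. If it has exactly $2^n$, they can be indexed by sign vectors so that the logits are*

$$f_s(\boldsymbol x)=f(\boldsymbol x)+\sum_i s_i\,c_i x_i$$

*for one affine function $f$ and constants $c_i>0$.*

*Proof.* See Appendix A. ∎

These are the logits of (3), up to a common summand and the lengths of the normals. The proposition plays no part in the proof of Theorem 3.4.

## 4 Accuracy-Based Guardedness

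RGC also measure information by accuracy. Let $\mathrm I^{\mathrm A}(W\to Z)$ be the supremum of $\Pr(r(W)=Z)$ over linear rules $r$, minus the accuracy of the best constant rule. This is a special case of the discretized information. The predictor $q\in\mathcal V^{1/3}$ associated with $r$ satisfies

$$\log q(z\mid w)=\mathbf 1[r(w)=z]-\log3,$$

and the constant cancels in the difference of entropies. Therefore

$$\mathrm I^{\mathrm A}(W\to Z)=\mathrm I_{\mathcal V^{1/3}}(W\to Z). \tag{4}$$

**Definition 4.1 (Independence Gap).** The $L_1$ independence gap of $\widehat Y$ is

$$\mathrm{GAP}=\sum_y\bigl|\Pr(\widehat Y=y\mid Z=\top)-\Pr(\widehat Y=y\mid Z=\bot)\bigr|.$$

**Proposition 4.2 (RGC, §4).** *If $Z$ is balanced and $\mathrm I^{\mathrm A}(\mathbf U\to Z)<\varepsilon$, then every binary log-linear classifier has $\mathrm{GAP}<4\varepsilon$.*

*Proof.* Let $\Delta=\Pr(\widehat Y=1\mid Z=\top)-\Pr(\widehat Y=1\mid Z=\bot)$, so that $\mathrm{GAP}=2|\Delta|$. The constant rules on $\widehat Y$ have accuracy $1/2$, and the other two have accuracy $(1\pm\Delta)/2$. By (4) and Theorem 3.2,

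$$\mathrm{GAP}=4\,\mathrm I^{\mathrm A}(\widehat Y\to Z)\le4\,\mathrm I^{\mathrm A}(\mathbf U\to Z)<4\varepsilon.\qquad ∎$$

## 5 Related Work

The closest work is RGC, to whom Theorems 3.2 and 3.4, Proposition 4.2 and the choice of weights are due. Belrose et al. (2023) characterize perfect linear guardedness by equality of class means. They and Pont and Garth (2026) cite RGC's leakage result as a caveat on linear erasure, while Akbari et al. (2026) and Simai et al. (2026) develop nonlinear erasure. We know of no published proof of Theorem 3.4 other than RGC's. The use of a classifier or its negation as the adversary, as in Proposition 4.2, appears earlier in Madras et al. (2018, §5.1).

The geometry behind (3) is classical. Its right side is the support function of the zonotope $\sum_i[-\boldsymbol\theta_i,\boldsymbol\theta_i]$, whose normal fan is the fan of the hyperplane arrangement (McMullen, 1971; Ziegler, 1995, Lecture 7). One could quote that correspondence to prove the first half of Theorem 3.4, but only the elementary inequality underlying it is needed. The extension in §3.4 parallels the fact that the normal fan of a Minkowski sum is the common refinement of the fans of its summands (Ziegler, 1995). It also parallels the fact, used in multilabel classification, that the joint mode of independent labels consists of their marginal modes (Dembczyński et al., 2012). The description of nearest-site cells by affine scores is standard as well (Aurenhammer, 1987).

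## 6 Conclusion

Multiclass leakage under log-linear guardedness follows from one inequality. Each region has a linear logit that reaches a common upper bound on that region and nowhere else. The prediction therefore names a region containing the input, and reveals any attribute that is constant on regions. For binary classifiers, one simulation argument gives both the information-theoretic and the accuracy-based guarantee.

## Limitations

Our contribution to the main theorem is a shorter argument and a precise statement. We claim neither a new classifier nor new geometry. The theorem asserts that a leaking classifier exists, and does not say that ordinary training will find it. Proposition 3.5 concerns exact recovery only. Theorem 3.2 assumes guardedness over $\mathcal V^\delta$ and makes no claim about guardedness over $\mathcal V$. We report no experiments.

## Ethical Considerations

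A binary protected attribute is a mathematical simplification and does not adequately describe attributes such as gender. The guarantees above cover specific families of adversaries and do not certify that a deployed system is fair.

## Appendix A: Proof of Proposition 3.5

*The distribution.* The attribute is almost surely constant on each orthant, so the pair is $2^n$-Voronoi. Negating coordinates preserves the law of $\mathbf U$. Negating one coordinate flips $Z$, so $Z$ is balanced. Negating two preserves $Z$, so $\mathbb E[\mathbf U\mid Z]=\mathbf 0$ and (2) applies.

*The number of classes.* Suppose $\mathrm I_{\mathcal V}(\widehat Y\to Z)=1$. By (1), $Z$ is almost surely constant on each decision region. A ball centered on a coordinate hyperplane carries both labels with positive probability, so the interior of a decision region meets no such hyperplane. Being convex, this interior is empty or lies in a single orthant. Convex sets have null boundaries, so the interiors cover almost all of $\mathbb R^n$. Each orthant therefore needs a class of its own.

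*The logits.* With exactly $2^n$ classes, each orthant $R_s$ has exactly one, which we call $s$. It is predicted almost everywhere on $R_s$, so by continuity $f_s$ is a largest logit throughout $R_s$.

Let $s$ and $s'$ differ only in coordinate $i$, with $s_i=1$. The affine function $f_s-f_{s'}$ vanishes on the common facet of the two orthants and is nonnegative on $R_s$. It is not identically zero, since two classes with identical logits cannot both be predicted. Hence

$$f_s-f_{s'}=2c_ix_i,\qquad c_i>0,$$

where $c_i$ might depend on the other signs of $s$.

To see that it does not, take $j\ne i$, fix all signs except those at $i$ and $j$, and label the four resulting logits by $(s_i,s_j)$. Then

$$(f_{++}-f_{-+})-(f_{+-}-f_{--})=(f_{++}-f_{+-})-(f_{-+}-f_{--}).$$

The left side is a constant multiple of $x_i$ and the right side is a constant multiple of $x_j$, so both vanish. Thus $c_i$ does not depend on $s_j$. It follows that $f_s-\sum_i s_ic_ix_i$ is unchanged when any one sign is flipped, and so is the same affine function $f$ for every $s$. ∎
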